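\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand\Eb{\mathbb{E}}

\begin{document}
\title{A Counting Proof of the Stability Condition for IEEE~802.11 Broadcast Stations with Buffering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fayolle and Muhlethaler found the ergodicity condition of a Markov chain describing an IEEE~802.11 broadcast station with Poisson arrivals, an infinite buffer, a fixed back-off window and independent channel slots. Their proof solves a system of generating functions and applies Rouch\'e's theorem. We give a short, self-contained proof by counting packets generation by generation, as in the classical treatment of a busy period. The mean return time to the idle state is an explicit geometric series, and this one identity gives necessity and sufficiency together, the critical case included. It also gives the idle and transmission probabilities. The same count settles their fair load model. For networks, under their decoupling assumption, both maximum throughputs then follow from the monotonicity of a real function.
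\end{abstract}

\smallskip
\emph{Keywords}: back-off, branching process, ergodicity, IEEE~802.11, Markov chain.

\emph{MSC Subject Classification}: Primary 60J10; secondary 60K25, 60J80.

\section{Introduction}
Fayolle and Muhlethaler~\cite{FM} added an infinite buffer to the slot model of the IEEE~802.11 back-off introduced by Bianchi~\cite{Bianchi}. Their main result \cite[Theorem~3.5]{FM} says that a \emph{greedy} station is ergodic if and only if $\lambda B<1$, where $\lambda$ is the arrival rate and $B$ is the constant~\eqref{eq:const} below. To prove it, they solve a linear system for the generating functions of the stationary law, one for each value of the back-off counter, and count the zeros of a denominator inside a deformed unit circle. That argument discusses the cases $\lambda B<1$ and $\lambda B>1$.

Two general methods also apply. One can invoke the mean drift theorem for chains of M/G/1 type~\cite{Neuts}, which leaves the work to that theorem. One can also observe the queue at departures, apply Foster's criterion and a separate converse, and transfer the conclusion back to the original chain. The proof given here needs no transform and no drift criterion. We compute the mean return time to the idle state, finite or not, and ergodicity is by definition its finiteness.

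The device is classical. Treating the customers who arrive during a service as children of the customer being served goes back to Borel~\cite{Borel} and Kendall~\cite{Kendall}, and Fuhrmann and Cooper~\cite{FC} used it for queues with vacations. Treating the back-off as part of a service time is also familiar in other models of the protocol~\cite{TS,YWL}. For saturated stations, Bianchi and Tinnirello~\cite{BT} replaced the two-dimensional chain by elementary conditioning. Our contribution is to apply the count directly to the chain of~\cite{FM}. The stability conditions and throughput formulas are all due to~\cite{FM}, but no result of that paper is used in the proofs.

The greedy station and the associated network are treated in Section~\ref{sec:greedy}, and the fair load model in Section~\ref{sec:fair}.

\section{Parameters of the system}\label{sec:para}
The data are those of~\cite{FM}.
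\begin{itemize}
\item $\lambda>0$, the rate of the Poisson stream of packets entering the station.
\item $T>0$ and $\sigma>0$, the lengths of a \emph{full slot} and of a \emph{mini-slot}.
\item $W\ge0$, an integer. Back-off counters are drawn uniformly from $\{0,\dots,W\}$.
\item $r\in[0,1)$, the probability that the channel is busy. An \emph{ordinary slot} is a full slot with probability $r$ and a mini-slot otherwise.
\end{itemize}
The arrival stream, the draws of the counter and the types of the ordinary slots are all independent. We put
\begin{equation}\label{eq:const}
m=rT+(1-r)\sigma,\qquad w=\frac{W}{2(1-r)},\qquad B=T+wm .
\end{equation}
Thus $m$ is the mean length of an ordinary slot.

\section{A single greedy station}\label{sec:greedy}
\subsection{Dynamics}\label{sec:dyn}
The station is observed at the ends of slots. Its state is $(k,n)$, where $k$ is the counter and $n$ is the number of packets. Either $(k,n)=(0,0)$, the \emph{idle state}, or $0\le k\le W$ and $n\ge1$. The next slot obeys one of three rules.
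\begin{itemize}
\item[(a)] If $n=0$, it is an ordinary slot.
\item[(b)] If $k\ge1$, it is an ordinary slot. A mini-slot lowers $k$ by one, and a full slot leaves $k$ unchanged.
\item[(c)] If $k=0$ and $n\ge1$, it is a full slot, in which the oldest packet is sent.
\end{itemize}
Packets arriving during a slot are added to $n$ at its end. After a slot of type (a) or (c), a new counter is drawn if the buffer is not empty; otherwise the station is idle. This is the chain of \cite[(3.3)--(3.5)]{FM}.

The idle state leads in one step to every state, itself included, and every state leads to it when no packet arrives for long enough. So the chain is irreducible and aperiodic. Start it in the idle state, and let $\Theta\le\infty$ be the number of slots until it is next idle. We call these slots a \emph{cycle}. The chain is ergodic, that is positive recurrent, exactly when $\Eb\Theta<\infty$. In that case the stationary probability $p(k,n)$ is the mean number of slots of a cycle that begin in $(k,n)$, divided by $\Eb\Theta$ (see \cite[Section~1.7]{Norris}).

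\subsection{The mean length of a cycle}
The \emph{service} of a packet runs from the draw of its counter to the end of its transmission.

\begin{lem}\label{lem:service}
Given everything that precedes the draw of its counter, a service occupies $1+w$ slots on average, and $\lambda B$ packets arrive during it on average.
\end{lem}
\begin{proof}
Lowering the counter by one takes a mini-slot, preceded by a geometric number of full slots with mean $r/(1-r)$. On average this is $1/(1-r)$ slots and $m/(1-r)$ units of time. The counter has mean $W/2$, so the back-off takes on average $w$ slots and $wm$ units of time. Adding the transmission gives $1+w$ slots and mean duration $B$. The duration does not depend on the arrivals, so their mean number is $\lambda B$.
\end{proof}

\begin{prop}\label{prop:cycle}
Whether or not the series converges,
\begin{equation}\label{eq:cycle}
\Eb\Theta=1+(1+w)\,\lambda m\sum_{j\ge0}(\lambda B)^j .
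\end{equation}
\end{prop}
\begin{proof}
Let generation $0$ consist of the packets arriving in the first slot, and generation $j+1$ of those arriving during the services of generation $j$. Let $Y_j$ be the size of generation $j$, and $L_j$ the number of slots occupied by its services.

Packets are sent in order of arrival. So the first slot is followed, without gaps, by the services of generations $0,1,2,\dots$, and the cycle ends at the first empty generation, if there is one. Hence $\Theta=1+\sum_{j\ge0}L_j$, both sides being infinite if no generation is empty.

The value of $Y_j$ is known before the first service of generation $j$ begins. Lemma~\ref{lem:service}, applied to each of these $Y_j$ services, gives
\[
\Eb Y_{j+1}=\lambda B\,\Eb Y_j,\qquad \Eb L_j=(1+w)\,\Eb Y_j .
\]
Since $\Eb Y_0=\lambda m$, we get $\Eb Y_j=\lambda m(\lambda B)^j$. Summing the nonnegative terms $\Eb L_j$ gives~\eqref{eq:cycle}.
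\end{proof}

\subsection{Stability condition}
The main theorem of~\cite{FM} can now be read off~\eqref{eq:cycle}.

\begin{thm}\label{th:ergo}
The greedy station is ergodic if and only if $\lambda B<1$, that is
\begin{equation}\label{eq:ergo}
\lambda<\frac{1}{T\left[1+\frac{rW}{2(1-r)}\right]+\frac{W\sigma}{2}} .
\end{equation}
In that case the idle probability and the transmission probability $\tau=\sum_{n\ge1}p(0,n)$ are
\begin{equation}\label{eq:tau}
p(0,0)=\frac{1-\lambda B}{1-\lambda T+\lambda m},\qquad
\tau=\frac{\lambda m}{1-\lambda T+\lambda m}.
\end{equation}
\end{thm}
\begin{proof}
The series in~\eqref{eq:cycle} converges if and only if $\lambda B<1$, which proves the first assertion. When it converges, $\Eb\Theta=(1-\lambda T+\lambda m)/(1-\lambda B)$. A cycle contains one idle slot and, on average, $\sum_j\Eb Y_j=\lambda m/(1-\lambda B)$ transmissions. Dividing by $\Eb\Theta$ gives~\eqref{eq:tau}.
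\end{proof}

The next remark is not needed for the proofs.

\begin{rem}\label{rem:R}
In~\cite{FM} the condition is also written $R'(1)<0$, where $R$ is the denominator to which Rouch\'e's theorem is applied. The number of arrivals during a service has generating function
\[
\varphi(x)=\frac{e^{-\lambda T(1-x)}}{W+1}\sum_{k=0}^{W}
\left(\frac{(1-r)e^{-\lambda\sigma(1-x)}}{1-re^{-\lambda T(1-x)}}\right)^{k},
\]
and the definition \cite[(3.13)]{FM} can be rewritten as
\[
R(x)=e^{-\lambda T(1-x)}\left(\frac1x-\frac1{\varphi(x)}\right).
\]
Hence $R'(1)=\varphi'(1)-1=\lambda B-1$. The zeros of $R$ in $(0,1)$ are the fixed points there of $\varphi$, the offspring generating function of the Galton--Watson process $(Y_j)$. Such a process, when $\varphi(0)>0$, dies out almost surely if and only if its offspring mean is at most one \cite[Section~I.5]{AN}. So the station is null recurrent for $\lambda B=1$ and transient for $\lambda B>1$.
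\end{rem}

\subsection{A network of greedy stations}\label{sec:net1}
In~\cite{FM}, the effect of $M\ge0$ other identical stations on a tagged one is represented by the decoupling relation
\begin{equation}\label{eq:dec}
r=1-(1-\tau)^M .
\end{equation}
Accordingly, the network is called \emph{ergodic} if, for some $r\in[0,1)$, the station is ergodic and its transmission probability satisfies~\eqref{eq:dec}. As in~\cite{FM}, this is a property of the decoupled model, and nothing is asserted about the joint process of the $M+1$ queues.

The function $2z^{M+1}-W(1-z)$ is strictly increasing on $[0,1]$, from $-W$ to $2$. Let $u\in[0,1)$ be its only zero, so that for $z\in[0,1]$
\begin{equation}\label{eq:u}
2z^{M+1}>W(1-z)\iff z>u .
\end{equation}
The following is \cite[Theorem~3.7]{FM}.

\begin{thm}\label{th:net1}\mbox{}
\begin{enumerate}
\item If $\lambda T\ge1$, the greedy network is not ergodic. If $\lambda T<1$, the equation
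\begin{equation}\label{eq:P}
\lambda(T-\sigma)z^{M+1}-z+1-\lambda T=0
\end{equation}
has exactly one root $z$ in $[0,1]$, and the network is ergodic if and only if $2z^{M+1}>W(1-z)$.
\item The greedy network is ergodic if and only if $\lambda<\lambda_{\max}$, where
\begin{equation}\label{eq:lmax}
\lambda_{\max}=\frac{1-u}{T(1-u^{M+1})+\sigma u^{M+1}}
=\frac{1-u}{T+\frac{W(\sigma-T)(1-u)}{2}} .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Take $z=1-\tau$ as the unknown. By Theorem~\ref{th:ergo}, the network is ergodic if and only if there is $z\in(0,1)$ such that, with $r=1-z^M$,
\begin{equation}\label{eq:two}
(1-z)(1-\lambda T)=\lambda mz\qquad\text{and}\qquad\lambda B<1 .
\end{equation}
Since $m=T-(T-\sigma)z^M$, the equation in~\eqref{eq:two} is~\eqref{eq:P}. It fails at $z=1$, and on $[0,1)$ it reads
\[
\frac1\lambda=H(z),\qquad\text{where}\quad
H(z)=T(1+z+\dots+z^M)+\frac{\sigma z^{M+1}}{1-z}.
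\]
The function $H$ increases continuously and strictly from $T$ to $\infty$. So there is no root in $(0,1)$ if $\lambda T\ge1$. If $\lambda T<1$, there is exactly one root in $[0,1]$, and it lies in $(0,1)$. At this root,
\[
1-\lambda B=1-\lambda T-w\lambda m=(1-\lambda T)\left[1-\frac{W(1-z)}{2z^{M+1}}\right],
\]
which proves the first part.

By~\eqref{eq:u}, the network is therefore ergodic if and only if $1/\lambda=H(z)$ for some $z\in(u,1)$, that is $\lambda<1/H(u)$. This is the first expression in~\eqref{eq:lmax}. The second follows from $u^{M+1}=W(1-u)/2$.
\end{proof}

\section{The fair load station}\label{sec:fair}
Now let $0<r<1$. The fair load chain \cite[(4.1)--(4.2)]{FM} is obtained by replacing rule~(c) with the following one.
\begin{itemize}
\item[(c$'$)] If $k=0$ and $n\ge1$, the slot is ordinary. The oldest packet is sent if it is a full slot, and stays in the buffer otherwise.
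\end{itemize}
In both cases a new counter is drawn afterwards if the buffer is not empty. The chain is again irreducible and aperiodic. We write $q(k,n)$ for its stationary law, when there is one, and put $\overline B=(1+w)m/r$. The next result is \cite[Theorem~4.3]{FM}.

\begin{thm}\label{th:fair}
The fair load station is ergodic if and only if $\lambda\overline B<1$, that is
\[
\lambda<\frac{r(1-r)}{[1-r+W/2]\,[rT+(1-r)\sigma]} .
\]
In that case $q(0,0)=1-\lambda\overline B$, and $\overline\tau=\sum_{n\ge1}q(0,n)$ equals $\lambda m/r$.
\end{thm}
\begin{proof}
A service is now a sequence of \emph{attempts}, each made of a back-off and one ordinary slot. As in Lemma~\ref{lem:service}, an attempt takes on average $1+w$ slots and $(1+w)m$ units of time. The $i$-th attempt is needed with probability $(1-r)^{i-1}$, and whether it is needed depends only on the earlier ones. Summing over $i$, a service has on average $1/r$ attempts, $(1+w)/r$ slots and $\lambda\overline B$ arrivals.

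The proof of Proposition~\ref{prop:cycle} applies with these values and gives
\[
\Eb\Theta=1+\frac{1+w}{r}\,\lambda m\sum_{j\ge0}(\lambda\overline B)^j=\sum_{j\ge0}(\lambda\overline B)^j .
\]
This is finite if and only if $\lambda\overline B<1$. A cycle then contains one idle slot and, on average, $\lambda m/[r(1-\lambda\overline B)]$ slots of type (c$'$). It remains to divide by $\Eb\Theta$.
\end{proof}

\subsection{A network of fair stations}
Let $M\ge1$. Ergodicity of the network is defined as in Section~\ref{sec:net1}, with $r\in(0,1)$ and with $\overline\tau$ in place of $\tau$ in~\eqref{eq:dec}. With $u$ as in~\eqref{eq:u}, we recover \cite[Theorem~4.4]{FM}.

\begin{thm}\label{th:net2}
The fair network is ergodic if and only if $\lambda<\overline\lambda_{\max}$, where
\[
\overline\lambda_{\max}=\frac{1-u}{T+\frac{\sigma u^M}{1-u^M}}
=\frac{1-u}{T+\frac{W\sigma(1-u)}{u(2+W)-W}},
\]
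the last expression being valid for $W\ge1$.
\end{thm}
\begin{proof}
By Theorem~\ref{th:fair}, we need $z\in(0,1)$ such that, with $r=1-z^M$, both $1-z=\lambda m/r$ and $\lambda\overline B<1$ hold. The equation reads
\[
\frac1\lambda=\overline H(z),\qquad\text{where}\quad
\overline H(z)=\frac1{1-z}\left(T+\frac{\sigma z^M}{1-z^M}\right),
\]
and $\overline H$ increases continuously and strictly from $T$ to $\infty$ on $[0,1)$. At a solution, $\lambda\overline B=(1+w)(1-z)$. This is less than $1$ exactly when $W(1-z)<2z^{M+1}$, that is $z>u$. So the network is ergodic if and only if $\lambda<1/\overline H(u)$. For $W\ge1$ we have $u>0$, and substituting $u^M=W(1-u)/(2u)$ gives the last expression.
\end{proof}

\section{Conclusion}
The four stability theorems of~\cite{FM} follow from two averages attached to a single service: its number of slots and its number of arrivals. The constant $B$ is the mean service time, and $\lambda B$ is the mean number of children of a packet. The generating functions of~\cite{FM} also describe the whole stationary law and the waiting time. These results are not needed for stability, and we have not rederived them.

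\end{document}
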